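# The Critical Dimension for Minimax Normal Prediction Under Density Power Divergence Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictive density estimation from $n$ observations of $N_d(\theta,\Sigma)$, with both parameters unknown. The loss is the Density Power Divergence (DPD) of index $0<\alpha\le1$, normalized to be affine invariant. We prove that a minimax predictive density exists if and only if
$$d<d^*(n,\alpha)=(n-2\alpha)(1+1/\alpha)^{n+1}+n+2\alpha+2 .$$
Below this dimension, an explicit density has smaller risk than the zero function at every parameter value. From this dimension on, the zero function is admissible. For translation equivariant densities the critical dimension is $d^*(n-1,\alpha)$, so shrinkage toward a point is worth exactly one observation. Normal predictors reach only a quadratic dimension: a minimax one exists if $n<d<n(n+1)/(2\alpha)$, and no log-concave predictor is minimax if $d>n(n+1)/\alpha$.

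**Résumé.** Pour $n$ observations de loi $N_d(\theta,\Sigma)$, de paramètres inconnus, et sous la perte DPD normalisée d'indice $0<\alpha\le1$, une densité prédictive minimax existe si et seulement si $d<d^*(n,\alpha)$. Ce seuil croît exponentiellement avec $n$. Imposer l'équivariance par translation coûte exactement une observation.

**Key words:** minimaxity; admissibility; Stein phenomenon; density power divergence; predictive density; singular Wishart distribution.

**AMS 2010 Mathematics Subject Classification:** 62C20; 62C15; 62H12.

## 1. Introduction

Let $n,d\ge1$ and let
$$X_1,\dots,X_n,Y\ \text{ be independent, with common density } q=N_d(\theta,\Sigma), \tag{1}$$
where $\theta\in\mathbb R^d$ and the positive definite matrix $\Sigma$ are unknown. We observe the $d\times n$ matrix $X=(X_1,\dots,X_n)$. A *rule* is a measurable function $\hat q(y|x)\ge0$, and rules that agree almost everywhere are identified. A *predictive density* is a rule that integrates to one in $y$.

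Throughout, $0<\alpha\le1$. The DPD of Basu *et al* (1998) is
$$D_\alpha(q,\hat q)=\int\Big(\hat q^{1+\alpha}-\frac{1+\alpha}{\alpha}\,\hat q^{\alpha}q+\frac1\alpha\, q^{1+\alpha}\Big)dy . \tag{2}$$
It depends on the units of measurement. Dividing by $D_\alpha(q,0)$, a constant multiple of $|\Sigma|^{-\alpha/2}$, makes it affine invariant, so we use the risk
$$R(\theta,\Sigma;\hat q)=E\,D_\alpha\big(q,\hat q(\cdot|X)\big)\big/D_\alpha(q,0). \tag{3}$$
For $\alpha=1$ this is the relative integrated squared error $E\|\hat q-q\|_2^2/\|q\|_2^2$. The *null rule* $\hat q=0$ has risk one. Whether a rule dominates it does not depend on the normalization.

Ommane and Ouassou (2019) studied the Stein effect under the loss (2). For known variances, they state minimaxity results in every dimension and propose normal predictors with Baranchik type means. For unknown $\Sigma$ and $n\ge d\ge3$, their Theorem 10 compares estimators of $\theta$, but the density being scored still contains the true $\Sigma$. We ask how far minimaxity and the Stein effect extend when the whole density must be computed from the data.

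Earlier work gives little reason to expect an upper limit on the dimension. With known variances, shrinkage improves on the best equivariant predictor for all $d\ge3$. This is due to Komaki (2001) and George *et al* (2006) for Kullback-Leibler loss, and to Kubokawa *et al* (2015) for $\alpha=1$. Under Kullback-Leibler loss with an unknown scalar variance, Liang and Barron (2004) obtained a minimax predictor and Kato (2009) improved on it for all $d\ge3$. For point estimation with unknown $\Sigma$ under invariant quadratic loss, the estimators of Chételat and Wells (2012) need only four observations in any dimension $d\ge3$. We know of no earlier treatment of the risk (3) when $n\le d$.

We show that there is an upper limit, and that it is exactly
$$d^*(n,\alpha)=(n-2\alpha)\Big(1+\frac1\alpha\Big)^{n+1}+n+2\alpha+2 . \tag{4}$$
Thus, for fixed $\alpha$ and $d\to\infty$, the least sample size that admits a minimax predictive density is asymptotic to $\log d/\log(1+1/\alpha)$. Normal predictors need a sample size of order $\sqrt d$. Affine equivariant predictors need more than $d$ observations just to have finite risk. For $\alpha=1$, the largest dimension in which each class contains a minimax predictive density is as follows.

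| Class | $n=3$ | $n=4$ | $n=5$ | $n=10$ |
|---|---|---|---|---|
| Equivariant under triangular affine maps (Theorem 1) | 1 | 2 | 3 | 8 |
| Log-concave (Theorem 6) | $\le12$ | $\le20$ | $\le30$ | $\le110$ |
| Translation equivariant (Theorem 5) | 5 | 22 | 71 | 7180 |
| Unrestricted (Theorem 2) | 22 | 71 | 200 | 16397 |

**Remark 1.** When $n\le d+\alpha$ the minimax risk equals one. The improvement on the null rule is then strict at every parameter value, but it cannot be bounded away from zero. Our results locate the boundary of what is possible, and we make no claim that the gain is large.

## 2. Preliminary results

Put $\beta=\alpha/(1+\alpha)$. For a rule $\hat q$, define
$$h(x)=\int\hat q^{1+\alpha}(y|x)\,dy,\qquad A=E\,h(X),\qquad B=E\,\hat q^\alpha(Y|X).$$
Let $J(\Sigma)=\int q^{1+\alpha}=(1+\alpha)^{-d/2}(2\pi)^{-\alpha d/2}|\Sigma|^{-\alpha/2}$. By Young's inequality, the integrand of (2) is nonnegative and the risk is infinite if $A=\infty$. Otherwise
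$$R=1+\frac{\alpha A-(1+\alpha)B}{J}, \tag{5}$$
and Hölder's inequality gives
$$B\le A^\beta J^{1-\beta}. \tag{6}$$
In particular, $R\le1$ implies
$$A<\infty\quad\text{and}\quad A\le C_0B \tag{7}$$
with $C_0=1/\beta$.

The letters $c,C$ denote positive constants that depend only on $n,d,\alpha,C_0$ and on exponents fixed in the argument. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 2.1. From rules to predictive densities

Call a rule $g$ *balanced* if its mass $m(x)=\int g(y|x)dy$ is bounded, $h>0$ almost everywhere, and (7) holds for all $(\theta,\Sigma)$ with a single constant $C_0$.

**Lemma 1.** *Let $g$ be balanced.*

1. *There is a predictive density with $R<1$ for all $(\theta,\Sigma)$. It can be taken translation equivariant if $g$ is.*
2. *Balanced rules exist in every smaller dimension, for the same $n$ and $\alpha$.*

**Proof.** For 1, let $\varepsilon$ be small. Let $u_x$ be the uniform density on the ball with centre $\bar x$ and volume $(\varepsilon^{1+\alpha}h(x))^{-1/\alpha}$, and set
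$$\hat q=\varepsilon g+(1-\varepsilon m(x))u_x .$$
Minkowski's inequality gives $A(\hat q)\le(2\varepsilon)^{1+\alpha}A(g)$, while $B(\hat q)\ge\varepsilon^\alpha B(g)>0$. By (5), $R<1$ as soon as $2^{1+\alpha}\alpha\,\varepsilon C_0<1+\alpha$.

For 2, fill the missing coordinates of the sample with an independent standard normal matrix $G$. Let $\varphi$ be the standard normal density in those coordinates, and define $\tilde g$ by
$$\tilde g^\alpha(y|x)=E_G\int g^\alpha(y,v\,|\,x,G)\,\varphi(v)\,dv .$$
Then $\tilde B(\theta,\Sigma)=B((\theta,0),\Sigma\oplus I)$, and $\tilde h>0$ almost everywhere. Since $\varphi\le1$, Jensen's inequality for the powers $1/\alpha$ and $1/\beta$ gives $\tilde m(x)\le E\,m(x,G)$ and $\tilde h(x)\le E\,h(x,G)$. Hence $\tilde g$ is balanced. ∎

### 2.2. The critical dimension

Both halves of the main theorem lead to the recursion
$$d_0=0,\qquad \alpha d_{r+1}=(1+\alpha)d_r+n-2r\quad(0\le r\le n). \tag{8}$$
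Its increments are
$$d_{r+1}-d_r=2+(n/\alpha-2)(1+1/\alpha)^{r}. \tag{9}$$
Summing them gives $d_{n+1}=d^*(n,\alpha)$, which we abbreviate to $d^*$. If $n\ge2$, then $d_r\ge2r$ for all $r$. If $n=1$, then $d_1=1/\alpha$ and $d^*=1/\alpha^2$. Formula (4) also gives $d^*(0,\alpha)=0$.

### 2.3. Integrals of singular values

For $m\le d$, Lebesgue measure on $d\times m$ matrices induces on the singular values $u_1\ge\dots\ge u_m$ the density
$$c\prod_iu_i^{d-m}\prod_{i<l}(u_i^2-u_l^2)\le c\prod_iu_i^{d+m-2i}; \tag{10}$$
see Muirhead (1982, Section 3.2). For a $d\times n$ matrix $x$, put
$$\Delta(x)=\det(I+x'x)^{1/2},\qquad w_t(x)=\exp\big(-\|x\|^2/2t^2\big),\qquad M_\lambda(t)=\int\Delta^{\lambda-d}w_t\,dx .$$
We use the notation $w_t$ for vectors as well.

**Lemma 2.**

1. *Let $u_1\ge\dots\ge u_m>0$. If $\sum_{i\le r}c_i\le0$ for all $r$, with equality for $r=m$, then $\prod u_i^{c_i}\le1$.*
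2. *Let $u_i$ be the singular values of a matrix of $m\le d$ independent $N_d(\theta,\Sigma)$ columns. Then $E\prod u_i^{c_i}<\infty$ if $\sum_{i>r}c_i+(m-r)(d-r)>0$ for $0\le r<m$.*
3. *Let $d\ge n$, $t\ge1$, $1\le r\le n$ and $2r-1<\lambda+n<2r+1$, the upper restriction being dropped when $r=n$. Then*
$$M_\lambda(t)\le Ct^{r(\lambda+n-r)}. \tag{11}$$
*If $\lambda+n=2r-1$, the same bound holds with an extra factor $1+\log t$.*

**Proof.** For 1, the product equals $\prod_{r<m}(u_r/u_{r+1})^{c_1+\dots+c_r}$.

For 2, bound the density of the matrix by a multiple of a centred spherical normal density and use (10). Then integrate $u_m,u_{m-1},\dots,u_1$ in turn, noting that $\sum_{i>r}(d+m-2i+1)=(m-r)(d-r)$.

For 3, (10) gives
$$M_\lambda(t)\le C\prod_{i=1}^n\int_0^\infty(1+u)^{\lambda+n-2i}e^{-u^2/2t^2}du .$$
The $i$th factor is $O(t^{\lambda+n-2i+1})$, $O(1+\log t)$ or $O(1)$, according as $\lambda+n-2i+1$ is positive, zero or negative. ∎

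## 3. Minimaxity results

Let $V$ be the infimum of $\sup_{\theta,\Sigma}R$ over all predictive densities. Let $\mathcal G$ be the group of maps $y\mapsto\Gamma y+a$, with $\Gamma$ lower triangular with positive diagonal. The first theorem is an application of the Hunt-Stein method; compare Kiefer (1957) and James and Stein (1961).

**Theorem 1.** *Under the model (1) and the risk (3):*

1. *If $n>d+\alpha$, then $V<1$, and $V$ is attained by a $\mathcal G$-equivariant predictive density.*
2. *If $n\le d+\alpha$, then $V=1$, and no $\mathcal G$-equivariant predictive density has finite risk.*

**Proof.** See the Appendix.

In the second case, invariance does not tell us whether a density attains $V$. Our main result settles this.

**Theorem 2.** *Under the model (1) and the risk (3), with $0<\alpha\le1$, a minimax predictive density exists if and only if $d<d^*(n,\alpha)$.*

**Proof.** If $d\ge d^*$, Theorem 3 below shows that every predictive density has risk above one somewhere, whereas $V\le1$. If $d<d^*$ and $n>d+\alpha$, apply part 1 of Theorem 1. If $d<d^*$ and $n\le d+\alpha$, then $V=1$ and the density of Theorem 4 below is minimax. ∎

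## 4. Admissibility of the null rule from the critical dimension on

**Theorem 3.** *Let $d\ge d^*(n,\alpha)$. A rule that satisfies (7) for $\theta=0$ and all $\Sigma$, with a single constant $C_0$, vanishes almost everywhere. Consequently every nonnull rule has $R(0,\Sigma)>1$ for some $\Sigma$, and the null rule is admissible among all rules.*

**Proof.** See the Appendix.

In the spirit of Blyth (1951), the proof integrates the risk inequality against priors. It uses a chain of singular Wishart priors of different ranks, linked by Hölder's inequality. The next two lemmas provide the links.

In both lemmas, $d>n$, $t\ge1$, and $\hat q$ satisfies (7) for $\theta=0$ and all $\Sigma$. Let $\rho=\rho(x,y)$ be the distance from $y$ to the column space of $x$. For $k\le d$, put
$$H_k(t)=\int h\,\Delta^{k-d}w_t\,dx,\qquad f(t)=t^{\alpha d-nd}\int h\,w_t\,dx,\qquad F(x,y)=\big(1+y'(I+xx')^{-1}y\big)^{1/2}.$$
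By (6) and (7), $A\le C_0^{1+\alpha}J$. Since $f(t)=cA(0,t^2I)/J(t^2I)$, the function $f$ is bounded on $(0,\infty)$. Each $H_k(t)$ is finite, because $\Delta\ge1$.

**Lemma 3.** *For every integer $k\le d$,*
$$H_k(t)\le Ct^{-k}\iint\hat q^\alpha(y|x)\,(\Delta F)^{k-d}\,w_t(x)w_t(y)\,dy\,dx . \tag{12}$$

**Proof.** Write $z=(x,y)$. At $\theta=0$ and $\Sigma=\Omega^{-1}$, inequality (7) reads
$$\int h(x)e^{-\operatorname{tr}(x'\Omega x)/2}dx\le C|\Omega|^{1/2}\int\hat q^\alpha(y|x)e^{-\operatorname{tr}(z'\Omega z)/2}dz .$$
Take $\Omega=t^{-2}I+GG'$, where $G$ is a $d\times(d-k)$ standard normal matrix, and average over $G$. The left side becomes $H_k(t)$. On the right, with $\tilde G=(I+zz')^{-1/2}G$,
$$E\big[|\Omega|^{1/2}e^{-\|G'z\|^2/2}\big]=\det(I+zz')^{(k-d)/2}\;E\,|t^{-2}I+\tilde G\tilde G'|^{1/2}.$$
All eigenvalues of $t^{-2}I+\tilde G\tilde G'$ are at most $1+\|G\|^2$. If $k\ge0$, at least $k$ of them equal $t^{-2}$, so the last expectation is at most $Ct^{-k}$. This bound also holds for $k<0$, since $t\ge1$. Finally, $\det(I+zz')=\Delta^2F^2$. ∎

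For $\varepsilon>0$, let $\psi(u)=\min(u,1/u)^\varepsilon$ and
$$\tilde H_j(t)=\iint\hat q^{1+\alpha}\,\psi(\rho)\,\Delta^{j-d}\,w_t(x)\,dy\,dx\le H_j(t).$$
The weight $\psi$ is what allows us to treat the boundary case $d=d^*$.

**Lemma 4.** *Let $k,j\le d$ be integers.*

1. *Suppose $0\le\eta<1$ and $(1+\alpha)k<\alpha d+n\eta$. Put $\lambda=(1+\alpha)k-\alpha j+1$. For every sufficiently small $\varepsilon$,*
$$H_k(t)\le Ct^{-k}\,\tilde H_j(t)^\beta\,\big(t^{n\eta}M_{\lambda-\eta}(t)\big)^{1-\beta}. \tag{13}$$
2. *If $(1+\alpha)j>\alpha d+n$, then*
$$H_j(t)\le Ct^{nj-\alpha d}f(t)^\beta. \tag{14}$$

**Proof.** For 1, put $\kappa=(1+\alpha)(d-k)>d-n\eta$. By Hölder's inequality, the double integral in (12) is at most
$$\tilde H_j(t)^\beta\Big(\int\Delta^{\lambda-1-d}w_t(x)\Big[\int F^{-\kappa}\psi(\rho)^{-\alpha}w_t(y)\,dy\Big]dx\Big)^{1-\beta}.$$
Let $s_i$ be the singular values of $x$. Let $y_1,\dots,y_n$ be the coordinates of $y$ along the left singular vectors, and let $u\in\mathbb R^{d-n}$ be its remaining component. Use $w_t(y)\le\prod_{i\le n}(t/|y_i|)^\eta$ and substitute $y_i=(1+s_i^2)^{1/2}v_i$. The bracket is then at most
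$$t^{n\eta}\Delta^{1-\eta}\iint(1+\|v\|^2+\|u\|^2)^{-\kappa/2}\prod_{i\le n}|v_i|^{-\eta}\,\big(\|u\|^{\alpha\varepsilon}+\|u\|^{-\alpha\varepsilon}\big)\,du\,dv .$$
The functions $\prod|v_i|^{-\eta}\|u\|^{\pm\alpha\varepsilon}$ are homogeneous, and they are locally integrable when $\alpha\varepsilon<d-n$. The integral is therefore finite if also $\alpha\varepsilon<\kappa-d+n\eta$. This proves (13).

For 2, put $\kappa=(1+\alpha)(d-j)\in[0,d-n)$. Since $F\ge\rho$, we have $\int F^{-\kappa}w_t(y)dy\le Ct^{d-\kappa}$. Applying Hölder's inequality to (12), and then (11) with $r=n$, gives
$$H_j(t)\le Ct^{-j}H_d(t)^\beta\big(t^{d-\kappa}M_{d-\kappa}(t)\big)^{1-\beta}\le Ct^{-j+(n+1)(j-\beta d)}H_d(t)^\beta .$$
Substituting $H_d(t)=t^{nd-\alpha d}f(t)$ yields (14). ∎

## 5. The Stein effect and the inadmissibility of the null rule below the critical dimension

### 5.1. A dominating predictive density

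Suppose for now that $d>n$. Let $s_i$ be the singular values of $X$, and $z_i$ those of the augmented sample $Z=(X,Y)$. They interlace, and we measure their discrepancy by $W$:
$$z_1\ge s_1\ge z_2\ge\dots\ge s_n\ge z_{n+1}>0,\qquad W=\prod_{i=1}^n(s_i/z_i)^{n+1-i}\le1 . \tag{15}$$

**Lemma 5.** *Let $d>n$, $0<\eta<1$, and $U=\prod_{i\le n+1}z_i^{c_i}$ with fixed real exponents. Then $E[UW^{-\eta}]\le C\,E[U]$ for all $(\theta,\Sigma)$.*

**Proof.** Let $\mathbf 1\in\mathbb R^{n+1}$ be the vector of ones and $\mathbf e$ the last basis vector. Let $\Gamma$ be the random matrix that fixes $\mathbf 1$ and acts on $\mathbf 1^\perp$ as $aO$. Here $a$ is uniform on $[1,2]$, $O$ is Haar orthogonal, and $a,O,Z$ are independent.

We have $Z\Gamma-\theta\mathbf 1'=(Z-\theta\mathbf 1')\Gamma$, and $\Gamma^{-1}$ is a contraction. Given $\Gamma$, the density of $Z\Gamma$ is therefore at least $2^{-nd}$ times that of $Z$. Also $z_i\le z_i(Z\Gamma)\le2z_i$. Hence
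$$E[UW^{-\eta}]\le C\,E\big[U(Z)\,W(Z\Gamma)^{-\eta}\big],$$
and it suffices to bound $E_\Gamma W(Z\Gamma)^{-\eta}$ uniformly in $Z$.

The hyperplane $\Gamma\mathbf e^\perp$ has a unit normal $v$ proportional to
$$\frac{\mathbf 1}{n+1}+a^{-1}O\Big(\mathbf e-\frac{\mathbf 1}{n+1}\Big).$$
The second term has a bounded density with compact support in $\mathbf 1^\perp$. So $v$ has a bounded density on the unit sphere.

Write $v$ in the basis of right singular vectors of $Z$, and let $\Lambda=\operatorname{diag}(z_i)$. The squared singular values of $Z$ restricted to $v^\perp$ are the nonzero eigenvalues of $\Lambda(I-vv')\Lambda$. The product of the $k$ largest is at least the leading $k\times k$ minor,
$$z_1^2\cdots z_k^2\,(1-v_1^2-\dots-v_k^2)\ge z_1^2\cdots z_k^2\,v_{k+1}^2 .$$
Since $\Gamma$ does not decrease lengths, the singular values of the first $n$ columns of $Z\Gamma$ are at least those of $Z$ restricted to $v^\perp$. Multiplying over $k=1,\dots,n$ gives $W(Z\Gamma)\ge c\,|v_2\cdots v_{n+1}|$. The function $|v_2\cdots v_{n+1}|^{-\eta}$ is integrable on the sphere, and its integral does not depend on the orthonormal basis. ∎

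For a $d\times n$ matrix $x$ of rank $n$, define
$$\mathcal K_x=\{xa+u:\ a\in[-1,1]^n,\ x'u=0,\ \|u\|\le\sqrt{n+1}\,s_n\}.$$
The next lemma uses the maximal volume principle of numerical linear algebra; see Goreinov and Tyrtyshnikov (2001).

**Lemma 6.** *Let $d>n$ and let $U$ be as in Lemma 5. There is an event $\mathcal E$ with $E[U1_{\mathcal E}]\ge E[U]/(n+1)$ on which $Y\in\mathcal K_X$ and all the ratios $z_i/s_i$ and $\rho/z_{n+1}$ lie in $[1,\sqrt{n+1}]$.*

**Proof.** Let $\mathcal E$ be the event that the columns of $X$ span the largest $n$-dimensional volume among all choices of $n$ columns of $Z$. The first claim follows because the columns are exchangeable and $U$ is symmetric in them.

The squares of the $n+1$ volumes add up to the $n$th elementary symmetric function of the $z_i^2$. On $\mathcal E$ this gives $\prod_{i\le n}(z_i/s_i)\le\sqrt{n+1}$. Each factor is at least one. The product equals $\rho/z_{n+1}$, since $\rho\prod s_i=\prod z_i$. This proves the bounds on the ratios, and shows that $\rho\le\sqrt{n+1}\,s_n$.

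Finally, write $Y=Xa+u$ with $X'u=0$. Replacing $X_i$ by $Y$ multiplies the volume by at least $|a_i|$, so $|a_i|\le1$ on $\mathcal E$. ∎

**Theorem 4.** *If $d<d^*(n,\alpha)$, a balanced rule exists. Consequently there is a predictive density with $R(\theta,\Sigma)<1$ for all $(\theta,\Sigma)$.*

**Proof.** Assume first that $d>n$.

*Choice of exponents.* For $0<\eta\le1$, define $b_0=0$, $b_{n+1}=d$ and
$$b_{r+1}=\min\Big\{d,\ \frac{(1+\alpha)b_r-r+\eta(n-r)}{\alpha}\Big\}\qquad(0\le r<n). \tag{16}$$
At $\eta=1$ we have $b_r=\min(d,d_r)$ for $r\le n$. Then
$$b_r>r\quad(1\le r\le n),\qquad (1+\alpha)(d-b_n)<d-n . \tag{17}$$
The first inequality follows from Section 2.2; if $n=1$, note that $d<d^*$ forces $\alpha<1$. The second is clear if $b_n=d$, and is equivalent to $d<d^*$ if $b_n=d_n$. By continuity we can fix $\eta<1$ for which (17) still holds. Put $\gamma_i=b_i-b_{i-1}$.

*The rule.* Define
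$$g(y|x)=s_1^{-\gamma_1}\cdots s_n^{-\gamma_n}\;\rho(x,y)^{-\gamma_{n+1}}\;1\{y\in\mathcal K_x\}. \tag{18}$$
By (17), both $g$ and $g^{1+\alpha}$ are integrable in $y$, and
$$m(x)=c\,s_n^{d-n-\gamma_{n+1}}\prod_{i\le n}s_i^{1-\gamma_i},\qquad h(x)=c'\,s_n^{d-n-(1+\alpha)\gamma_{n+1}}\prod_{i\le n}s_i^{1-(1+\alpha)\gamma_i}.$$
The exponents in $m$ add up to zero, and their partial sums are $r-b_r<0$ for $1\le r<n$. So $m$ is bounded, by part 1 of Lemma 2.

*The inequality (7).* Let $U=\prod_{i\le n+1}z_i^{-\alpha\gamma_i}$. Up to a constant, $hW^\eta/U$ is a monomial in the decreasing sequence (15). The partial sums of its exponents are:

- up to $s_r$, for $1\le r<n$: $\ r-b_r$;
- up to $z_{r+1}$, for $0\le r<n$: $\ \alpha b_{r+1}-(1+\alpha)b_r+r-\eta(n-r)$;
- up to $s_n$: $\ -\alpha(d-b_n)$;
- up to $z_{n+1}$: zero.

All are nonpositive by (16) and (17). Part 1 of Lemma 2 gives $h\le CUW^{-\eta}$, and Lemma 5 then gives $A\le C\,EU$. On the event of Lemma 6 we have $g^\alpha(Y|X)\ge cU$, so $B\ge c\,EU$.

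To see that $EU$ is finite, apply part 2 of Lemma 2. Its condition reads
$$(n+1-r)(d-r)>\alpha(d-b_r)\qquad(0\le r\le n).$$
This holds for $r=0$ because $n+1>\alpha$, and for $r\ge1$ because $b_r>r$. Thus $g$ is balanced.

*The case $d\le n$.* If $n\ge2$, then $n+1<d^*$, and part 2 of Lemma 1 applies to the rule just constructed in dimension $n+1$.

There remains $n=d=1$, where $\alpha<1$. Take $g(y|x)=|x|^{-1}1\{|y|\le|x|\}$, so that $m=2$ and $h=2|x|^{-\alpha}$. By scaling, assume $\theta^2+\Sigma=1$. The density of $X$ is then uniformly bounded on $[-1/4,1/4]$, so $A\le C$. By exchangeability and Jensen's inequality,
$$B=\tfrac12E\max(|X|,|Y|)^{-\alpha}\ge\tfrac12\,2^{-\alpha/2}.$$
So $g$ is balanced here too.

In all cases, part 1 of Lemma 1 provides the predictive density. ∎

**Example 1.** Let $\alpha=1$, $n=2$ and $d=5$. The choice $\eta=0.95$ gives
$$g(y|x)=s_1^{-1.9}\,s_2^{-1.85}\,\rho^{-1.25}\,1\{y\in\mathcal K_x\}.$$
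Through Lemma 1, two observations yield a density with $E\|\hat q-q\|_2^2<\|q\|_2^2$ for every nonsingular normal law on $\mathbb R^5$. By Theorem 3, no estimator does so on $\mathbb R^6$.

### 5.2. Shrinkage is worth one observation

The rule (18) singles out the origin, as Stein's estimator does. Singling out a point also underlies the confidence intervals from one observation of Abbott and Rosenblatt (1963). Here the benefit can be measured exactly.

**Theorem 5.** *A translation equivariant minimax predictive density exists if and only if $d<d^*(n-1,\alpha)$. Hence, for $d^*(n-1,\alpha)\le d<d^*(n,\alpha)$, minimax predictive densities exist but none is translation equivariant.*

**Proof.** Let $x^\circ$ be the $d\times(n-1)$ matrix of Helmert contrasts of $x$, and let $a_n=(1+1/n)^{1/2}$. The translation equivariant rules are those of the form
$$\hat q(y|x)=g\big((y-\bar x)/a_n\,\big|\,x^\circ\big).$$
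The columns of $X^\circ$ and the vector $(Y-\bar X)/a_n$ are independent $N_d(0,\Sigma)$. Therefore
$$A(\theta,\Sigma;\hat q)=a_n^dA(0,\Sigma;g),\qquad B(\theta,\Sigma;\hat q)=B(0,\Sigma;g),$$
where the right sides refer to sample size $n-1$.

Let $d\ge d^*(n-1,\alpha)$, and suppose that $\hat q$ is minimax. Since $V\le1$, the rule $g$ satisfies (7) at $\theta=0$. If $n\ge2$, Theorem 3 forces $g=0$, a contradiction. If $n=1$, then $A$ is a positive constant, which contradicts $A\le C_0^{1+\alpha}J(\Sigma)$ for large $\Sigma$.

Let $d<d^*(n-1,\alpha)$. If $n>d+\alpha$, use Theorem 1. Otherwise take $g$ from Theorem 4 with sample size $n-1$. Then $\hat q$ is balanced, and Lemma 1 gives a translation equivariant density with $R<1=V$. ∎

## 6. Normal and log-concave predictors

The predictors of Ommane and Ouassou (2019) are normal densities. No choice of estimated mean and covariance lets such densities reach the exponential range of Theorem 2.

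**Theorem 6.** *Under the model (1) and the risk (3):*

1. *If $n<d<n(n+1)/(2\alpha)$, some normal predictive density has $R<1$ everywhere, and so is minimax.*
2. *If $d>n(n+1)/\alpha$, every predictive density that is log-concave in $y$ has $R>1$ somewhere, and so is not minimax.*

**Proof.** For 1, put $\eta=2\alpha d/(n(n+1))<1$ and $\gamma_i=\eta(n+1-i)/\alpha$ for $i\le n$. These numbers decrease and add up to $d$, so $\gamma_1+\dots+\gamma_r\ge r$. Let $\Sigma_x=xx'+s_n^2I$. By part 1 of Lemma 2,
$$|\Sigma_x|^{1/2}\le2^{n/2}s_1\cdots s_n\,s_n^{d-n}\le2^{n/2}\prod_{i\le n} s_i^{\gamma_i}.$$
Define $a(x)\ge1$ by $a^d|\Sigma_x|^{1/2}=2^{n/2}\prod s_i^{\gamma_i}$, and take $\hat q=N_d(0,K^2a^2\Sigma_x)$ for a large constant $K$. Then $h=c_KUW^{-\eta}$, where $U=\prod_{i\le n}z_i^{-\alpha\gamma_i}$. By Lemma 5 and part 2 of Lemma 2, $A$ is finite.

By (15),
$$1+Y'\Sigma_X^{-1}Y=\frac{\det(ZZ'+s_n^2I)}{\det(XX'+s_n^2I)}\le2\prod_{i\le n}(z_i/s_i)^2\le2W^{-2}.$$
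With $\delta=(1-\eta)/2$, it follows that
$$\hat q^\alpha(Y|X)\ge h\exp\{-(KW)^{-2}\}\ge h\,\{1-(KW)^{-\delta}\}.$$
Lemma 5, with exponent $\eta+\delta$, gives $E[hW^{-\delta}]\le Cc_KEU\le CA$, where $C$ does not depend on $K$. Hence $B\ge(1-CK^{-\delta})A$, and (5) gives $R<1$ for large $K$.

For 2, suppose that $R\le1$ everywhere. Apply Lemma 3 with $k=n+1$ and use $F\ge\rho$:
$$H_k(t)\le C_1\int\Delta^{k-d}w_t(x)\Big[\int\hat q^\alpha\,d\nu_{x,t}\Big]dx,\qquad \nu_{x,t}(dy)=t^{-k}\rho^{k-d}w_t(y)\,dy .$$
Each $\nu_{x,t}$ is the image of one fixed finite, absolutely continuous measure under a rotation and a dilation by $t$.

Log-concavity gives
$$\hat q\Big(\frac{y+\alpha y_0}{1+\alpha}\Big)^{1+\alpha}\ge\hat q(y)\,\hat q(y_0)^\alpha .$$
Integrating in $y$ shows that $\hat q^\alpha\le(1+\alpha)^dh(x)$.

If $h(x)>Kt^{-\alpha d}$, the set $\{y:\hat q^\alpha>\varepsilon h(x)\}$ has volume at most $(\varepsilon K)^{-1/\alpha}t^d$, by Markov's inequality. Choose $\varepsilon$ small and then $K$ large, independently of $x$ and $t$. By absolute continuity, the bracket is then at most $h(x)/(2C_1)$. If instead $h(x)\le Kt^{-\alpha d}$, the bracket is at most $Ct^{-\alpha d}$. Therefore
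$$H_k(t)\le\tfrac12H_k(t)+Ct^{-\alpha d}M_{n+1}(t).$$
By (11), $H_k(t)\le Ct^{n(n+1)-\alpha d}\to0$. This is impossible, since $H_k(t)$ is positive and increasing in $t$. ∎

**Remark 2.** The two bounds in Theorem 6 differ by a factor of two. We have not determined the exact threshold for normal predictors.

## 7. Appendix

**Proof of Theorem 1.**

*Reduction to equivariant rules.* We use the following form of the Markov-Kakutani theorem (see Day, 1961): a solvable group of continuous affine maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.

Suppose some rule has maximum risk at most $R_0<\infty$. Let $\mathcal U$ be the set of functions $u=\hat q^\alpha$ arising from all such rules. The risk is convex in $u$, so $\mathcal U$ is convex. By (5) and (6), $\mathcal U$ is bounded in the reflexive space $L^{1/\beta}(P_{0,I}(dx)\,dy)$. It is closed by Fatou's lemma, and hence weakly compact.

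The solvable group $\mathcal G$ acts on $\mathcal U$ by
$$u(y|x)\mapsto|\Gamma|^\alpha\,u(\Gamma y+a\,|\,\Gamma x+a\mathbf 1').$$
These maps are weakly continuous, because continuous compactly supported test functions determine the weak topology on $\mathcal U$. So there is a rule of risk at most $R_0$ that is equivariant, almost everywhere, under each element of $\mathcal G$. We now examine such a rule.

*The case $n\le d$.* The group can add to the last row of $x$ any combination of $\mathbf 1'$ and the other rows. For almost every $x$, these vectors span $\mathbb R^n$. By Fubini's theorem, $h$ does not depend on the last row. But doubling that row multiplies $h$ by $2^{-\alpha}$. As $h$ is finite almost everywhere, $h=0$.

*The case $n>d$.* Write $\sum(x_i-\bar x)(x_i-\bar x)'=LL'$ with $L$ the Cholesky factor, and put
$$\omega=L^{-1}(x-\bar x\mathbf 1'),\qquad v=L^{-1}(y-\bar x).$$
The group acts transitively on $(\bar x,L)$ and fixes $(\omega,v)$. By Fubini's theorem, $\hat q=|L|^{-1}p(v|\omega)$ almost everywhere for some $p\ge0$.

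The risk is constant, so we compute it at $(0,I)$. There $\omega$ is independent of $(\bar X,L,Y)$, and the $L_{ii}^2$ are independent $\chi^2_{n-i}$ variables by Bartlett's decomposition. Thus
$$A=c_\alpha\,E\int p^{1+\alpha}dv,\qquad c_\alpha=E|L|^{-\alpha},$$
and $c_\alpha$ is finite exactly when $n>d+\alpha$.

Suppose $n>d+\alpha$. Let $p_*$ be the density of $v$ under the law $c_\alpha^{-1}|L|^{-\alpha}dP_{0,I}$. Jensen's inequality gives $\int p_*^{1+\alpha}\le J(I)/c_\alpha$. By (5) and Young's inequality,
$$R=1+\frac{c_\alpha}{J(I)}\,E\int\big(\alpha p^{1+\alpha}-(1+\alpha)p^\alpha p_*\big)dv\ \ge\ 1-\frac{c_\alpha}{J(I)}\int p_*^{1+\alpha}dv .$$
Equality holds for the predictive density $|L|^{-1}p_*(v)$. This proves part 1.

*Conclusion for $n\le d+\alpha$.* We have shown that the null rule is the only equivariant rule of finite risk. Hence $R_0\ge1$, and so $V\ge1$.

For the reverse inequality, take the uniform density on a ball of volume $Ke^{\|x\|^2}$. It has
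$$A=K^{-\alpha}Ee^{-\alpha\|X\|^2}\le K^{-\alpha}|I+2\alpha\Sigma|^{-n/2}\le CK^{-\alpha}J(\Sigma),$$
because $\alpha\le n$. Its risk is at most $1+CK^{-\alpha}$. Letting $K\to\infty$ gives $V=1$. ∎

**Proof of Theorem 3.**

By Section 2.2, $d>n$ unless $n=d=\alpha=1$. In that case, (6) and (7) give $\int hw_t\,dx\le C$ for all $t$, so $\hat q\in L^2(\mathbb R^2)$. Also (7) reads
$$\int hw_t\,dx\le C\iint\hat q\;t^{-1}w_t(x)w_t(y)\,dy\,dx .$$
The functions $t^{-1}w_t(x)w_t(y)$ tend weakly to zero in $L^2(\mathbb R^2)$ as $t\to\infty$. Hence $h=0$. From now on, $d>n$.

*Step 1: choice of the ranks.* Let $\ell=(\alpha d+n)/(1+\alpha)$ and $j=\lfloor\ell\rfloor+1$. Then $n<\ell<j\le d$, so (14) applies to $j$. Moreover,
$$\alpha(d-j)\ge n-1 . \tag{19}$$
This is clear for $n=1$. For $n\ge2$, the assumption $d\ge d^*$ gives $\ell\ge d_n\ge2n$, and $\alpha(d-j)\ge\alpha(d-\ell)-\alpha=\ell-n-\alpha$.

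Put $k_{n+1}=j$. For $r=n,\dots,1$, choose an integer $k_r$ such that
$$\xi_r=(1+\alpha)k_r-\alpha k_{r+1}+n-2r+2\ \in[0,2),$$
with $\xi_r>0$ whenever possible. Such an integer exists because $1+\alpha\le2$. If $\alpha<1$, every $\xi_r$ is positive. If $\alpha=1$ and $d=d^*$, then (8) gives $k_r=d_{r-1}+1$ and $\xi_r=1$. Therefore some $\xi_r$ can vanish only when $d>d^*$.

We have $(1+\alpha)k_r<\alpha k_{r+1}+n$, so $k_r\le j$ by downward induction. Then (19) gives
$$(1+\alpha)k_r-\alpha d\le\xi_r-1-2(n-r).$$
Thus (13) applies to the pair $(k_r,k_{r+1})$, with $\eta=0$ when $r<n$ and with $\eta=\xi_n/2$ when $r=n$. Fix $\varepsilon$ small enough for all $n$ applications.

*Step 2: the chain of inequalities.* The value of $\lambda$ in the $r$th application satisfies $\lambda_r+n=2r-1+\xi_r$. Put $\Lambda(t)=1$ if $d=d^*$, and $\Lambda(t)=1+\log t$ otherwise. By (13) and (11),
$$H_{k_r}(t)\le C\Lambda(t)\,t^{-k_r+(1-\beta)r(\lambda_r+n-r)}\,\tilde H_{k_{r+1}}(t)^\beta\qquad(1\le r\le n). \tag{20}$$
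For $r=n$, the factor $t^{n\eta}$ in (13) cancels the shift from $\lambda_n$ to $\lambda_n-\eta$.

Define $\phi_r(k)=r(k+n-r+1)-(1+\alpha)d_r$. Substituting $\lambda_r=(1+\alpha)k_r-\alpha k_{r+1}+1$ and then using (8), we find
$$\begin{aligned}-k_r+(1-\beta)r(\lambda_r+n-r)+\beta\phi_r(k_{r+1})&=(r-1)k_r+r(n-r+1)-\alpha d_r\\&=\phi_{r-1}(k_r).\end{aligned}$$
So (20) can be written as
$$t^{-\phi_{r-1}(k_r)}H_{k_r}(t)\le C\Lambda(t)\big(t^{-\phi_r(k_{r+1})}\tilde H_{k_{r+1}}(t)\big)^\beta .$$
Now $\phi_0=0$ and $\phi_n(j)=nj-\alpha d^*$. Compose these inequalities, using $\tilde H\le H$ in all but the last:
$$H_{k_1}(t)^{\beta^{-n}}\le C\Lambda(t)^C\,t^{\alpha d^*-nj}\tilde H_j(t)\le Ct^{\alpha d-nj}\tilde H_j(t).$$

For $t\ge2$ we have $\Delta^{k_1-d}w_t\ge cw_1$, so $H_{k_1}(t)\ge cf(1)$. With $\Delta_0(x)=\det(x'x)^{1/2}\le\Delta(x)$, we obtain
$$f(1)^{\beta^{-n}}\le Ct^{\alpha d-nj}\iint\hat q^{1+\alpha}\,\psi(\rho)\,\Delta_0^{j-d}\,w_t(x)\,dy\,dx\qquad(t\ge2). \tag{21}$$

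*Step 3: summation over scales.* This step parallels the treatment of critical exponents in the test function method of Mitidieri and Pohozaev (2001).

For $\tau>0$, the rule $\tau^d\hat q(\tau y|\tau x)$ satisfies the hypothesis with the same $C_0$. Its function $f$ is $t\mapsto f(\tau t)$. Apply (21) to it with $t=T/\tau$ and change variables:
$$f(\tau)^{\beta^{-n}}\le CT^{\alpha d-nj}\iint\hat q^{1+\alpha}\,\psi(\rho/\tau)\,\Delta_0^{j-d}\,w_T(x)\,dy\,dx\qquad(0<\tau\le T/2). \tag{22}$$
Applying (14) to the same rule gives
$$T^{\alpha d-nj}\int h\,\det(\tau^2I+x'x)^{(j-d)/2}\,w_T\,dx\le Cf(T)^\beta .$$
Letting $\tau\downarrow0$, monotone convergence yields
$$T^{\alpha d-nj}\int h\,\Delta_0^{j-d}\,w_T\,dx\le Cf(T)^\beta . \tag{23}$$

For every $\rho>0$ we have $\int_0^\infty\psi(\rho/\tau)\,d\tau/\tau=2/\varepsilon$. Integrating (22) against $d\tau/\tau$ and using (23) therefore gives
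$$\int_0^{T/2}f(\tau)^{\beta^{-n}}\frac{d\tau}\tau\le Cf(T)^\beta\qquad\text{for all }T>0 .$$
Since $f$ is bounded, the integral over $(0,\infty)$ is finite. Hence $f(T)\to0$ along some sequence $T\to\infty$. Along that sequence, the same inequality shows that the integral is zero. Thus $f(\tau)=0$ for some $\tau$, and $h=0$ almost everywhere. ∎
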